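\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bigo}{\mathcal O}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\rch}[1]{\widehat{\mathrm{rch}}^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp bounds for the distance from a point cloud in $\R^d$\\ to a manifold of prescribed reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The midpoints of pairs of sample points give a computable upper bound on the reach of a sampled set. We prove a converse for manifolds. Suppose that a compact set is $\epsilon$-close to $m$-flats at scale $\sqrt{\epsilon R}$, and that its midpoint bound with tolerance $\epsilon$ is at least $R$. Let $K>1$. If $\epsilon/R$ is below a threshold that is polynomial in $1/m$ and $\min\{K-1,1\}$, then the set is within Hausdorff distance $C\epsilon\,(1+m\log^6(2K)/(K^2-1))$ of a smooth $m$-manifold of reach at least $R/K$, where $C$ is an absolute constant. Apart from the logarithm, this is optimal for every $m$ and $K$. The same method determines the dependence on the dimension in the geometric Whitney problem for subsets of $\R^d$. A set that is $\epsilon$-close to $m$-flats at a scale $r\gg\epsilon$ is $C\epsilon$-close to a manifold of curvature at most $C\sqrt m\log^3(2m)\,\epsilon/r^2$, and the factor $\sqrt m$ is necessary.
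\end{abstract}

\section{Introduction}

The \emph{reach} of Federer \cite{federer} controls both the curvature of a submanifold of $\R^d$ and the width of its bottlenecks. Most guarantees in geometric inference assume that the data lie near a manifold whose reach is at least some number $R$. One would like to verify this assumption from the data. This requires a condition on a point cloud which implies that such a manifold exists, together with an estimate of how far away it may be.
\smallskip

Much is known in the opposite direction, where the underlying set is assumed to exist. Statistical estimators of its reach are studied in \cite{akcmrw,bhhs,abl}, the second of which uses the convexity defect function of \cite{als}. Building on \cite[Lemma~1]{blw}, Cotsakis \cite{cotsakis} expresses the reach through the distances from the set to the midpoints of its chords. He derives from this the $\beta$-reach and an upper bound $\rch\epsilon$ on the reach (see Definition~\ref{def:midpoint}), whose cost on a point cloud is linear in $d$. A small value of this bound proves that the reach is small. It is left open what a large value proves.

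The existence of a manifold near a given set is the \emph{geometric Whitney problem} of Fefferman, Ivanov, Kurylev, Lassas and Narayanan \cite{fikln}. By their Theorem~2, a set that is $\epsilon$-close to $m$-flats at scale $r$ (see Definition~\ref{def:flat}), with $\epsilon/r$ small in terms of $m$, is $5\epsilon$-close to an $m$-manifold of curvature at most $C(m)\epsilon/r^2$. The growth of $C(m)$ is not determined there. The test of the manifold hypothesis in \cite{fmn} likewise loses a factor depending on $m$ in the reach. For noisy samples of a manifold, \cite{filn} reduces the loss to a factor $Cm^6$, and \cite{filn2} asks whether this can be improved. Some constructions are known to lose almost none of the reach, namely the smoothing of $C^{1,1}$ manifolds in \cite{dlw} and the estimator under Gaussian noise in \cite{liyao}. Both start from the assumption that a manifold with the required reach exists.
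\smallskip

This paper makes no such assumption. We show that a locally flat set with $\rch\epsilon\geq R$ is near an $m$-manifold of reach $R/K$, for any $K>1$, and that the worst-case distance has order
\begin{equation}\label{eqn:law}
\epsilon\left(1+\frac{m}{K^2-1}\right)
\end{equation}
up to a factor $\log^6(2K)$ (see Theorems~\ref{thm:main} and~\ref{thm:lower}). The constants depend on neither $m$ nor $d$. At one end of this range, the midpoint bound is attained up to a factor $1+\eta$ at a distance of exact order $m\epsilon/\eta$. At the other end, a manifold that stays within $C\epsilon$ of the data may have to give up a factor $\sqrt m$ in reach, and up to logarithms never more. The second statement, read for the curvature, requires only local flatness. It identifies the order of $C(m)$ as $\sqrt m$, up to logarithms, when $5\epsilon$ is replaced by an absolute multiple of $\epsilon$ (see Theorem~\ref{thm:whitney}).

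For $K$ near $1$ we average the data against a kernel, and use the Hyers--Ulam stability of convexity to keep the leading constant in the curvature. For large $K$ this argument gives only $m/K$ in place of $m/K^2$. We therefore first displace the data nonlinearly, using a version of Kirszbraun's theorem in which increments are measured against a varying field of linear maps (see Proposition~\ref{prp:kirszbraun}). The lower bounds come from flat tori that oscillate in up to $m^2$ directions.
\smallskip

Section~\ref{sec:definitions} fixes the notation and shows that our hypotheses are necessary. Section~\ref{sec:methods} contains the upper bounds and the construction behind them. Section~\ref{sec:examples} contains the matching examples. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and important notions}\label{sec:definitions}

We write $\norm\cdot$ for Euclidean and operator norms, $B(x,r)$ for a closed ball, $\delta_A$ for the distance to a set $A$, and $d_H$ for the Hausdorff distance. Second differences are denoted by
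$$\Delta_h^2G(u):=G(u+h)-2G(u)+G(u-h).$$
The letters $C$ and $c$ stand for positive absolute constants that may change from line to line. Numbered constants are absolute and fixed. All compact sets are non-empty.

\subsection{The reach of a manifold}

The reach of a closed set $A$ is the supremum of the $\tau$ such that every $x$ with $\delta_A(x)<\tau$ has a unique nearest point in $A$. An \emph{$m$-manifold} is a compact $C^\infty$ submanifold $M\subset\R^d$ of dimension $m\geq1$, without boundary and possibly disconnected. Its \emph{curvature} $\kappa(M)$ is the largest norm of its second fundamental form. With $\tau:=\reach(M)>0$, we use the following standard facts.
\begin{enumerate}
\item[(R1)] One has $\kappa(M)\leq1/\tau$, and $\delta_{T_xM}(y-x)\leq\norm{y-x}^2/(2\tau)$ for $x,y\in M$ (see \cite[Proposition~6.1]{nsw} and \cite[Theorem~4.18]{federer}).
\item[(R2)] If $\tau<1/\kappa(M)$, then $M$ has a \emph{bottleneck}, that is, a chord of length $2\tau$ whose midpoint is at distance $\tau$ from $M$ \cite[Theorem~3.4]{akcmrw}. Such a chord is normal to $M$ at both ends. (For disconnected $M$, consider each component and a closest pair of components.)
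\item[(R3)] For $p\in M$ there is a chart $X_p(u)=p+u+f_p(u)\in M$, defined for $u\in T_pM$ with $\norm u\leq\tau/10$, whose image contains $M\cap B(p,\tau/10)$. Here $f_p(u)\perp T_pM$, $f_p(0)=0$ and $Df_p(0)=0$ (see, \emph{e.g.}, \cite[Appendix~A]{filn}). Any piece of $M$ that is the graph of a map $f$ satisfies $\norm{D^2f}\leq(1+\norm{Df}^2)^{3/2}\kappa(M)$, and hence $\norm{D^2f_p}\leq2\kappa(M)$.
\end{enumerate}

\subsection{The midpoint bound}

\begin{defi}[The midpoint bound \cite{cotsakis}]\label{def:midpoint}
For $0<y\leq\alpha/2$ let $g_\alpha(y):=\alpha^2/(8y)+y/2$, and let $g_\alpha(0):=\infty$. To a pair $a_1,a_2$ in a compact set $A$ associate the numbers $\alpha:=\norm{a_2-a_1}$ and $\xi:=\delta_A((a_1+a_2)/2)$. For $\epsilon\geq0$, define
$$\rch\epsilon(A):=\inf\{g_\alpha(\xi-\epsilon):a_1,a_2\in A,\ \xi\geq\epsilon\}.$$
\end{defi}

By \cite[Theorem~2]{cotsakis}, $\rch0(A)=\reach(A)$. Completing the square shows that $\rch\epsilon(A)\geq R$ if and only if every pair in $A$ satisfies
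\begin{equation}\label{eqn:circle}
(\alpha/2)^2+(R-\xi+\epsilon)_+^2\geq R^2.
\end{equation}
In particular, $\rch\epsilon(A)$ is non-decreasing in $\epsilon$. The next lemma is the analogue of the stability of convexity defect functions in \cite{als}.

\begin{lemm}\label{lem:stability}
If $\rch\epsilon(A)\geq R$ and $d_H(A,A')\leq\gamma<R$, then $\rch{\epsilon+3\gamma}(A')\geq R-\gamma$.
\end{lemm}
\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Take a pair in $A'$, with associated numbers $\alpha',\xi'$, and move each point by at most $\gamma$ into $A$. Then $\alpha'/2\geq\alpha/2-\gamma$ and $\xi'\leq\xi+2\gamma$, so that $(R-\gamma)-\xi'+(\epsilon+3\gamma)\geq R-\xi+\epsilon$. The claim follows from~\eqref{eqn:circle} and the triangle inequality in $\R^2$.
\end{proof}

\begin{lemm}\label{lem:bottleneck}
Let $\rch\epsilon(A)\geq R$ and $\epsilon\leq\gamma<R$. If an $m$-manifold $M$ satisfies $d_H(A,M)\leq\gamma$ and $\reach(M)\geq8\gamma$, then
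$$\reach(M)\geq\min\{1/\kappa(M),\ R-3\gamma\}.$$
\end{lemm}
\begin{proof}[Proof of Lemma~\ref{lem:bottleneck}]
If $\tau:=\reach(M)<1/\kappa(M)$, then (R2) gives a pair in $M$ with $\alpha=2\tau$ and $\xi=\tau$. By Lemma~\ref{lem:stability},
\[R-\gamma\leq g_{2\tau}(\tau-4\gamma)=\tau+\frac{8\gamma^2}{\tau-4\gamma}\leq\tau+2\gamma.\qedhere\]
\end{proof}

\subsection{Local flatness}

Convex bodies have an infinite midpoint bound, so a second condition is needed to single out manifolds. We use that of \cite{fikln}.

\begin{defi}[Closeness to flats]\label{def:flat}
A compact set $A$ is \emph{$\epsilon$-close to $m$-flats at scale $r$} if for each $a\in A$ there is an $m$-dimensional linear subspace $T_a$ such that
$$d_H\big(A\cap B(a,r),\ (a+T_a)\cap B(a,r)\big)\leq\epsilon.$$
We write $P_a$ for the orthogonal projection onto $T_a$, and $Q_a:=I-P_a$.
\end{defi}

If $\epsilon\leq r/6$, then all $a,b\in A$ with $\norm{a-b}\leq r/3$ satisfy
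\begin{equation}\label{eqn:flats}
\norm{Q_a(b-a)}\leq\epsilon\qquad\text{and}\qquad\norm{P_a-P_b}\leq6\epsilon/r.
\end{equation}
Indeed, for a unit vector $v\in T_b$, the point $b+rv/2$ is within $\epsilon$ of a point of $A\cap B(a,r)$. Thus $\norm{Q_av}r/2\leq3\epsilon$, and the two subspaces have the same dimension.

\begin{assu}\label{ass:main}
The set $A\subset\R^d$ is compact, $0<\epsilon<R$, the set $A$ is $\epsilon$-close to $m$-flats at scale $\sqrt{\epsilon R}$, and $\rch\epsilon(A)\geq R$.
\end{assu}

\begin{prop}\label{prp:necessary}
Let $0<\epsilon<R$. If a compact set $A$ is within Hausdorff distance $\epsilon/20$ of an $m$-manifold $M$ of reach at least $R+\epsilon$, then Assumption~\ref{ass:main} holds.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prp:necessary}]
Lemma~\ref{lem:stability} gives $\rch\epsilon(A)\geq R$. Put $\gamma:=\epsilon/20$ and $r:=\sqrt{\epsilon R}$. For $a\in A$ choose $p\in M\cap B(a,\gamma)$ and let $T_a:=T_pM$. By (R1), the points of $A\cap B(a,r)$ are within $2\gamma+(r+2\gamma)^2/(2R)\leq\epsilon$ of $a+T_a$, and their projections stay in $B(a,r)$. Conversely, let $v\in T_a\cap B(0,r)$, and shorten it by at most $2\gamma$ to a vector $v'$ of length at most $r-2\gamma$. A point of $A$ within $\gamma$ of $\exp_p(v')$ lies in $B(a,r)$, at distance at most $4\gamma+r^2/(2R)\leq\epsilon$ from $a+v$.
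\end{proof}

\section{Methods for point cloud data}\label{sec:methods}

\subsection{A converse to the midpoint bound}

Both theorems below apply to arbitrary compact sets, and in particular to finite point clouds.

\begin{theo}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K>1$ and $\eta:=\min\{K-1,1\}$, and suppose that Assumption~\ref{ass:main} holds with $\epsilon\leq\eta^3R/(Cm^C)$. Then there is an $m$-manifold $M\subset\R^d$ such that
\begin{equation}\label{eqn:main}
\reach(M)\geq\frac RK\qquad\text{and}\qquad d_H(A,M)\leq C\epsilon\left(1+\frac{m\log^6(2K)}{K^2-1}\right).
\end{equation}
\end{theo}

\begin{theo}\label{thm:whitney}
There is an absolute constant $C$ with the following property. Let a compact set $A\subset\R^d$ be $\epsilon$-close to $m$-flats at scale $r$, with $0<\epsilon\leq r/(Cm^C)$. Then there is an $m$-manifold $M\subset\R^d$ such that
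$$d_H(A,M)\leq C\epsilon,\qquad\kappa(M)\leq C\sqrt m\,\log^3(2m)\,\frac\epsilon{r^2},\qquad\reach(M)\geq\frac r{160}.$$
\end{theo}

\begin{rema}
The $\beta$-reach of \cite{cotsakis} is $\reach_\beta(A):=\inf\{g_\alpha(\xi):\xi\geq\beta\}$. Since $g_\alpha$ is non-increasing, $\reach_\beta(A)\leq\rch\beta(A)$. Theorem~\ref{thm:main} therefore gives a precise meaning, for locally flat sets, to the interpretation of the $\beta$-reach as the reach that remains when small features are ignored.
\end{rema}

\begin{rema}
By Proposition~\ref{prp:necessary}, Theorem~\ref{thm:main} applies to any sample within $\epsilon/20$ of an unknown manifold of reach at least $R+\epsilon$. For $K=1+\eta\leq2$, it returns a manifold of reach at least $R/(1+\eta)$ at distance $Cm\epsilon/\eta$ from the sample, given by the formulas~\eqref{eqn:average} and~\eqref{eqn:zero_set}. We do not study the running time of the construction.
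\end{rema}

\subsection{The three steps of the construction}

The propositions of this section are proved in Section~\ref{sec:proofs}. The first provides a rough manifold. It is a version of \cite[Theorem~2]{fikln} with polynomial constants, and its proof uses the zero-set construction of \cite{fmn,filn}.

\begin{prop}\label{prp:rough}
Let a compact set $A$ be $\epsilon$-close to $m$-flats at scale $r$, with $\epsilon\leq cr/m^2$. There is an $m$-manifold $M_0$ with
$$d_H(A,M_0)\leq C\epsilon,\qquad\kappa(M_0)\leq Cm^2\epsilon/r^2,\qquad\reach(M_0)\geq r/80.$$
If $a$ is a point of $A$ nearest to $x\in M_0$, then $P_a$ is within $Cm\epsilon/r$ of the orthogonal projection onto $T_xM_0$.
\end{prop}

The final manifold is obtained by averaging over $M_0$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[3/4,\infty)$. Let $\Psi(s)$ be the multiple of $\chi(s)e^{-4ms}$ for which $\int_{\R^m}\Psi(\norm u^2)\,du=1$. For a bounded Borel map $U:M_0\to\R^d$ and a radius $\ell>0$, put
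\begin{equation}\label{eqn:average}
F(x):=\frac{\int_{M_0}\Psi(\norm{x-y}^2/\ell^2)\,U(y)\,dy}{\int_{M_0}\Psi(\norm{x-y}^2/\ell^2)\,dy},\qquad x\in M_0,
\end{equation}
where $dy$ is the volume measure.

\begin{prop}\label{prp:average}
Let $M_0$ be an $m$-manifold and let $\kappa_0\geq\max\{1,\kappa(M_0)\}$. Let $\ell\leq\reach(M_0)/20$ satisfy $\ell\leq c(m\kappa_0)^{-C}$. Suppose that $\norm{U(x)-x}\leq\kappa_0\ell^2$ on $M_0$, and that for all $p\in M_0$ the map $G_p:=U\circ X_p$ satisfies
\begin{equation}\label{eqn:second_differences}
\norm{\Delta_h^2G_p(u)}\leq\mu\norm h^2+\sigma\qquad\text{whenever }u\pm h\in B(0,\ell).
\end{equation}
Then $M:=F(M_0)$ is an $m$-manifold and, with $\bigo$ hiding a factor $C(m\kappa_0)^C$,
\begin{enumerate}
\item[(a)] $\norm{F(p)-U(p)}\leq\frac12\sup_{\norm h\leq\ell}\norm{\Delta_h^2G_p(0)}+\bigo(\ell^3)$ for all $p\in M_0$,
\item[(b)] $\kappa(M)\leq\mu+Cm\sigma/\ell^2+\bigo(\ell)$,
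\item[(c)] $\reach(M)\geq\min\{1/\kappa(M),\ \reach(M_0)/2\}$.
\end{enumerate}
\end{prop}

When $K$ is bounded, we take $U(x)=x$. When $K$ is large, we choose $U$ so as to decrease $\sigma$ at the expense of $\mu$. The idea is to restrict a map to a net and to extend it again by Kirszbraun's theorem, which is a classical method of Lipschitz approximation \cite[Chapter~2]{bl}. Here the increments must be measured against the flats $T_a$, which vary from point to point. Gluing local extensions by a partition of unity would cost a power of $m$. The next result avoids that loss.

\begin{prop}\label{prp:kirszbraun}
Let $X\subset\R^d$ be compact, and let $(L_x)_{x\in X}$ be linear maps of $\R^d$. For $U:X\to\R^d$, write
$$e_U(x,y):=\norm{U(y)-U(x)-L_x(y-x)}.$$
Suppose that $\norm{L_x-L_y}\leq1$ and $e_{U_0}(x,y)\leq1$ whenever $\norm{x-y}\leq1$. Then for every integer $J\geq1$ there is a Borel map $U$ with $\sup_X\norm{U-U_0}\leq C$ and
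$$e_U(x,y)\leq C\big(J^3\norm{x-y}+2^{-J}\big)\qquad\text{whenever }\norm{x-y}\leq1/2.$$
\end{prop}

\subsection{Assembling the manifold}

After a dilation, we may assume in both theorems that the flatness scale is $r=\sqrt\epsilon$. In Theorem~\ref{thm:main} this means that $R=1$. Let $M_0$ be given by Proposition~\ref{prp:rough}. We apply Proposition~\ref{prp:average} with $\kappa_0=Cm^2$, so that $\bigo$ now hides a factor $Cm^C$.

\begin{lemm}\label{lem:displace}
Let $\ell\leq\reach(M_0)/20$ and $r+\ell\leq cm^{-C}$. For every integer $J\geq1$ there is a Borel map $U:M_0\to\R^d$ with $\norm{U(x)-x}\leq C\epsilon$ such that
\begin{equation}\label{eqn:displace}
\norm{\Delta_h^2G_p(u)}\leq C\min\big\{\epsilon,\ J^32^J(\norm h^2+4^{-J}\epsilon)\big\}
\end{equation}
whenever $p\in M_0$, $u\pm h\in B(0,\ell)$ and $\norm h\leq r/20$.
\end{lemm}
\begin{proof}[Proof of Lemma~\ref{lem:displace}]
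For $x\in M_0$ let $L_x:=P_a$, where $a\in A$ is nearest to $x$, and let $U_0(x):=x$. By~\eqref{eqn:flats},
\begin{equation}\label{eqn:coarse}
\norm{L_x-L_y}\leq6r\quad\text{and}\quad e_{U_0}(x,y)\leq C\epsilon\qquad\text{for }\norm{x-y}\leq r/4.
\end{equation}
Apply Proposition~\ref{prp:kirszbraun} with unit of length $r/4$ in the domain and $C\epsilon$ in the target. This gives $U$ with $\norm{U(x)-x}\leq C\epsilon$ and
\begin{equation}\label{eqn:fine}
e_U(x,y)\leq C\big(J^3r\norm{x-y}+2^{-J}\epsilon\big)\qquad\text{for }\norm{x-y}\leq r/8.
\end{equation}
Put $x:=X_p(u)$ and $y_\pm:=X_p(u\pm h)$, so that $\norm{y_\pm-x}\leq2\norm h\leq r/8$. Then
$$\norm{\Delta_h^2G_p(u)}\leq e_U(x,y_+)+e_U(x,y_-)+\norm{L_x\Delta_h^2f_p(u)}.$$
The vector $\Delta_h^2f_p(u)$ is orthogonal to $T_pM_0$ and has norm $\bigo(\norm h^2)$. By Proposition~\ref{prp:rough} and (R3), $L_x$ is within $\bigo(r+\ell)$ of the projection onto $T_pM_0$. The last term is therefore at most $\norm h^2$. The first bound in~\eqref{eqn:displace} follows from~\eqref{eqn:coarse} and $\norm{U-U_0}\leq C\epsilon$. The second follows from~\eqref{eqn:fine} and $2r\norm h\leq2^J\norm h^2+2^{-J}\epsilon$.
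\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whitney}]
Let $J=J_m:=\lceil\log_2(1600\sqrt m)\rceil$ and $\ell:=2^{-J}\sqrt m\,r$. Then $r/3200\leq\ell\leq r/1600\leq\reach(M_0)/20$. The map $U$ of Lemma~\ref{lem:displace} satisfies~\eqref{eqn:second_differences} with $\mu=CJ^32^J$ and $\sigma=4^{-J}\epsilon\mu$, so that $m\sigma/\ell^2=\mu$. By Proposition~\ref{prp:average}(b), $\kappa(M)\leq CJ^32^J\leq C\sqrt m\log^3(2m)$. Item~(a) and the first bound in~\eqref{eqn:displace} give $d_H(A,M)\leq C\epsilon$, and item~(c) gives $\reach(M)\geq r/160$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:bottleneck}, with $\gamma=C\epsilon$, improves the bound $\reach(M_0)\geq r/80$ to $\reach(M_0)\geq c/m^2$. All radii used below satisfy $r/3200\leq\ell\leq C\sqrt{m\epsilon/\eta}$. If the constant in the hypothesis on $\epsilon$ is large enough, then these radii are admissible in Proposition~\ref{prp:average} and Lemma~\ref{lem:displace}, and each term $\bigo(\ell)$ below is at most $\eta/2$.

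We first claim that
\begin{equation}\label{eqn:chart}
\norm{\Delta_h^2f_p(u)}\leq(1+\bigo(\ell))\norm h^2+C\epsilon\qquad\text{whenever }u\pm h\in B(0,\ell).
\end{equation}
The pair $X_p(u\pm h)$ has $\alpha/2\leq(1+\bigo(\ell))\norm h$. Its midpoint is $X_p(u)+z$, where $z:=\frac12\Delta_h^2f_p(u)=\bigo(\ell^2)$. By (R3), a point of $M_0$ nearest to the midpoint has the form $X_p(u')$, and $\norm{u'-u}\leq\norm z$. Hence the distance $\xi$ from the midpoint to $M_0$ satisfies
$$\xi\geq\norm z-\norm{f_p(u')-f_p(u)}\geq(1-\bigo(\ell))\norm z.$$
On the other hand, Lemma~\ref{lem:stability} and~\eqref{eqn:circle} give $\xi\leq C\epsilon+R'-(R'^2-\alpha^2/4)^{1/2}$ with $R'=1-C\epsilon$. This is at most $C\epsilon+(1+\bigo(\ell))\norm h^2/2$, which proves~\eqref{eqn:chart}.

Next we construct $M$ with $\kappa(M)\leq K$ at the distance stated in~\eqref{eqn:main}. The absolute constant $K_0\geq2$ is chosen in Case~2.
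\begin{description}
\item[Case 1:] $K\leq K_0$.\\
Take $U(x)=x$ and $\ell^2=C_1m\epsilon/\eta$, with $C_1$ large. By~\eqref{eqn:chart} and Proposition~\ref{prp:average},
$$\kappa(M)\leq1+\eta/2+\bigo(\ell)\leq K\qquad\text{and}\qquad d_H(A,M)\leq Cm\epsilon/\eta.$$
This suffices, since $1/\eta\leq C/(K^2-1)$ for $K\leq K_0$.

\item[Case 2:] $K>K_0$.\\
For $1\leq J\leq J_m$, take $\ell=2^{-J}\sqrt m\,r$ and the map $U$ of Lemma~\ref{lem:displace}. By~\eqref{eqn:chart},
\begin{equation}\label{eqn:large_h}
\norm{\Delta_h^2G_p(u)}\leq2\norm h^2+C\epsilon\qquad\text{whenever }u\pm h\in B(0,\ell).
\end{equation}
Using~\eqref{eqn:displace} for $\norm h\leq r/20$ and~\eqref{eqn:large_h} for larger $h$, we obtain~\eqref{eqn:second_differences} with $\mu=CJ^32^J$ and $\sigma=4^{-J}\epsilon\mu$. Proposition~\ref{prp:average}, with~\eqref{eqn:large_h} inserted in item~(a), gives
$$\kappa(M)\leq C_2J^32^J\qquad\text{and}\qquad d_H(A,M)\leq C\epsilon(1+m4^{-J}),$$
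where $C_2\geq1$. Let $K_0:=2C_2$, and take the largest $J\leq J_m$ with $C_2J^32^J\leq K$. If $J=J_m$, then $m4^{-J}\leq1$. Otherwise $2^{-J}\leq2C_2(J+1)^3/K$ and $J+1\leq\log_2(2K)$, so that $4^{-J}\leq C\log^6(2K)/K^2$.
\end{description}

It remains to pass from the curvature to the reach. In both cases $\kappa(M)\leq Cm$ and $d_H(A,M)\leq\gamma:=Cm\epsilon/\eta$. Proposition~\ref{prp:average}(c) gives $\reach(M)\geq c/m^2\geq8\gamma$. Since $3\gamma\leq\eta/2\leq1-1/K$, Lemma~\ref{lem:bottleneck} gives $\reach(M)\geq1/K$.
\end{proof}

\section{Extremal examples}\label{sec:examples}

We now show that~\eqref{eqn:law} is a lower bound, even if only the curvature of $M$ is constrained.

\begin{theo}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $m\geq1$ and $K>1$, there are arbitrarily small $\epsilon>0$ and sets $A\subset\R^d$, with $d\leq4m^2$, that satisfy Assumption~\ref{ass:main} with $R=1$ and such that
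$$d_H(A,M)\geq c\,\epsilon\left(1+\frac m{K^2-1}\right)$$
for every $m$-manifold $M\subset\R^d$ with $\kappa(M)\leq K$.
\end{theo}

By (R1), this applies to all $m$-manifolds of reach at least $1/K$. Taking $K$ to be a small multiple of $\sqrt m$ shows that the factor $\sqrt m$ in Theorem~\ref{thm:whitney} is necessary, whatever absolute multiple of $\epsilon$ is allowed for the distance.

\subsection{Oscillating tori}

The two lemmas below are proved in Section~\ref{sec:proofs}. The first supplies the directions of oscillation. It is a truncated form of the estimate behind the embedding of $\ell_2^m$ into $\ell_4^N$ with $N$ of order $m^2$ \cite{flm}.

\begin{lemm}\label{lem:directions}
There is $C_3\geq1$ such that for all $m,N\geq1$ one can find $v_1,\dots,v_N\in\{\pm m^{-1/2}\}^m$ with
\begin{equation}\label{eqn:directions}
\sum_{j=1}^N\min\big\{\ip{v_j}h^4,\ s^2\ip{v_j}h^2\big\}\leq C_3\left(s^2+\frac N{m^2}\right)
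\end{equation}
for all unit vectors $h\in\R^m$ and all $s\in(0,1]$.
\end{lemm}

Given these vectors, a frequency $L>0$ and amplitudes $a\in[0,\infty)^N$, define
$$f(x):=\big(a_je^{iL\ip{v_j}x}\big)_{j\leq N}\in\C^N,\qquad x\in\R^m.$$
Translations of $x$ act on $f(x)$ by unitary maps, so the norms in (i) and (ii) below do not depend on $x$.

\begin{lemm}\label{lem:torus}
Let $\theta\in(0,1)$ and $\epsilon_1,D>0$. Suppose that
\begin{enumerate}
\item[(i)] $\norm{\Delta_h^2f(x)}\leq\theta\norm h^2+\epsilon_1$ for all $h$;
\item[(ii)] $\norm{f(x+h)-f(x)-Df(x)h}\leq\frac34\epsilon_1$ for $\norm h\leq\sqrt{\epsilon_1}$;
\item[(iii)] $\norm{a-b}>D\epsilon_1$ for every $b\in[0,\infty)^N$ such that $L^4\sum_jb_j^2\ip{v_j}h^4\leq K^2\norm h^4$ for all $h$.
\end{enumerate}
Then there are arbitrarily small $\epsilon$ and tori $A\subset\C^{m+N}$ that satisfy Assumption~\ref{ass:main} with $R=1$, and such that $d_H(A,M)>D\epsilon$ for every $m$-manifold $M$ with $\kappa(M)\leq K$.
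\end{lemm}

\subsection{The three regimes}

\begin{exam}[A large loss of reach]\label{exa:large}
Fix $c_0\in(0,1)$ with $12C_3c_0^2\leq1/16$, and suppose that $K\leq c_0m/2$. Take
$$L=2K/c_0,\qquad N=\lceil m^2/L^2\rceil\leq2m^2/L^2,\qquad a_j=c_0/L.$$
Since $|e^{it}-1-it|^2\leq4\min\{t^4,t^2\}$, Equation~\eqref{eqn:directions} with $s=1/L$ gives
$$\norm{f(x+h)-f(x)-Df(x)h}^2\leq12C_3c_0^2\max\{1,\norm h^4\}.$$
Thus (i) and (ii) hold with $\theta=1/2$ and $\epsilon_1=1$. If $b$ is as in (iii), the choice $h=v_j$ gives $b_j\leq K/L^2=a_j/2$. Hence $\norm{a-b}\geq c_0m/(2L^2)$, and Lemma~\ref{lem:torus} applies with $D=cm/K^2$.
\end{exam}

\begin{exam}[A small loss of reach]\label{exa:small}
Let $K=1+\eta$ with $\eta\leq\eta_0$, where the absolute constant $\eta_0\leq1/4$ is chosen below. Put $s^2:=1/(4C_3)$, $N:=\max\{1,\lfloor s^2m^2\rfloor\}$ and $L:=1$. For every unit vector $e$,
\begin{equation}\label{eqn:small_terms}
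\sum_{j:\,|\ip{v_j}e|\leq s}\ip{v_j}e^4\leq\frac12\qquad\text{and}\qquad\sum_j\ip{v_j}e^4\leq2C_3.
\end{equation}
This is clear if $N=1$, and otherwise follows from~\eqref{eqn:directions} at the levels $s$ and $1$.

Choose $w\in[0,\infty)^N$ to maximize $W:=\sum_jw_j$ subject to $\sum_jw_j\ip{v_j}h^4\leq\norm h^4$ for all $h$. The choice $h=v_j$ shows that $w_j\leq1$, and~\eqref{eqn:small_terms} shows that $W\geq N/(2C_3)\geq cm^2$. Take $a_j:=(1+2\eta)\sqrt{w_j}$. If $b$ is as in (iii), then the weights $b_j^2/K^2$ satisfy the constraint, so $\norm b\leq(1+\eta)\sqrt W$ by maximality. Therefore
\begin{equation}\label{eqn:gap}
\norm{a-b}\geq\eta\sqrt W\geq c\eta m.
\end{equation}

To check (i), write $h=\norm he$ and $q:=\sum_jw_j\ip{v_j}e^4\leq1$. By~\eqref{eqn:small_terms}, the indices with $|\ip{v_j}e|>s$ contribute at least $q-1/2$ to $q$. We also have $(2-2\cos t)^2\leq t^4(1-c\min\{t^2,1\})$. With $\zeta:=cs^2\min\{\norm h^2,1\}\leq1$, it follows that
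$$\sum_jw_j\big(2-2\cos\ip{v_j}h\big)^2\leq\norm h^4\big(q-\zeta(q-\tfrac12)\big)\leq\norm h^4(1-\zeta/2).$$
Taking square roots, we find an absolute constant $c_1>0$ such that
$$\norm{\Delta_h^2f(x)}\leq(1-\eta)\norm h^2+\norm h^2\big(3\eta-c_1\min\{\norm h^2,1\}\big).$$
If $3\eta_0\leq c_1$, the last term is at most $\epsilon_1:=9\eta^2/(4c_1)$, and (i) holds. The left-hand side of (ii) is at most $(1+2\eta)\norm h^2/2$, so (ii) holds too. By~\eqref{eqn:gap}, Lemma~\ref{lem:torus} applies with $D=cm/\eta$.
\end{exam}

\begin{exam}[The sampling resolution]\label{exa:net}
Let $A$ be a maximal $\epsilon/20$-separated subset of a sphere of radius $2$ in $\R^{m+1}$. By Proposition~\ref{prp:necessary}, Assumption~\ref{ass:main} holds with $R=1$. If $d_H(A,M)\leq\epsilon/50$, then each component of $M$ lies in a ball of radius $\epsilon/50$. This forces $\kappa(M)\geq50/\epsilon$, which exceeds $K$ for small $\epsilon$.
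\end{exam}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $K\leq1+\eta_0$, use Example~\ref{exa:small}. Otherwise $1+m/(K^2-1)\leq C\max\{1,m/K^2\}$. If $K\leq c_0m/2$, use the better of Examples~\ref{exa:large} and~\ref{exa:net}. If $K>c_0m/2$, then $m/K^2\leq C$ and Example~\ref{exa:net} suffices. In all cases $d\leq2m+2m^2$.
\end{proof}

\begin{rema}
For bounded $K$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to absolute constants. We do not know whether the logarithms are needed for large $K$. They come only from the factor $J^3$ in Proposition~\ref{prp:kirszbraun}. The tori use a codimension of up to order $m^2$, and better bounds may hold in small codimension.
\end{rema}

\section{Proofs and technical results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prp:rough}]
Normalize $r=1$ and put $\rho:=1/40$. Let $\{a_i\}$ be a maximal $\rho$-separated subset of $A$. Fix a smooth radial cutoff $\chi_0$ with values in $[0,1]$, equal to $1$ on $B(0,8\rho)$ and supported in $B(0,10\rho)$. On $\{\delta_A<3\rho\}$ define
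$$\psi_i(x):=\chi_0(x-a_i)\,e^{-m\norm{x-a_i}^2/\rho^2},\qquad S:=\sum_i\psi_i,\qquad w_i:=\psi_i/S.$$
Some $a_i$ lies within $4\rho$ of $x$, so $S(x)\geq e^{-16m}$. By~\eqref{eqn:flats}, the points $a_i\in B(x,10\rho)$ project to a $\rho/2$-separated subset of an $m$-dimensional disc of radius $10\rho$. There are thus at most $41^m$ of them. Those outside $B(x,8\rho)$ have exponential factors summing to at most $41^me^{-64m}\leq S(x)$. It follows that $\sum_i\norm{D^k\psi_i}\leq Cm^kS$, and hence that
\begin{equation}\label{eqn:weights}
\sum_i\norm{D^kw_i}\leq Cm^k,\qquad k=0,1,2.
\end{equation}
Let $\nu(x):=\sum_iw_i(x)Q_{a_i}(x-a_i)$. Let $Q(x)$ be the spectral projection of the symmetric matrix $\sum_iw_i(x)Q_{a_i}$ associated with the eigenvalues above $1/2$. Define
\begin{equation}\label{eqn:zero_set}
M_0:=\{x:\delta_A(x)\leq\rho,\ Q(x)\nu(x)=0\}.
\end{equation}

Fix $a\in A$ and consider the cylinder of points $x=a+u+z$ with $u\in T_a$, $z\perp T_a$ and $\norm u,\norm z\leq2\rho$. Only points $a_i$ within $13\rho\leq1/3$ of $a$ contribute there. For these, by~\eqref{eqn:flats}, the affine map $Q_{a_i}(x-a_i)-z$ and its derivative are bounded by $C\epsilon$. Equation~\eqref{eqn:weights}, together with the resolvent integral for $Q$ over the circle of centre $1$ and radius $1/2$, gives
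$$\norm{D^k(\nu-z)}+\norm{D^k(Q-Q_a)}\leq Cm^k\epsilon,\qquad k=0,1,2.$$
In particular $Q_a$ is injective on the range of $Q(x)$. The equation $Q\nu=0$ is therefore equivalent to $z=E(u,z)$, where $E:=z-Q_aQ\nu$ is smooth and $\norm{D^kE}\leq Cm^k\epsilon$ for $k\leq2$. By the contraction principle and the implicit function theorem, its solutions in the cylinder form a smooth graph $z=f(u)$ over $\norm u\leq2\rho$, with $\norm{D^kf}\leq Cm^k\epsilon$ for $k\leq2$. By flatness, this graph lies within $C\epsilon$ of $A$, so it is exactly the part of $M_0$ in the cylinder.

The interiors of the cylinders cover the compact set $M_0$. This proves all the claims except the one on the reach. Two points of $M_0$ at distance at most $\rho$ lie on a common graph of slope at most $1/2$, so their chord is not normal to $M_0$. By (R2), $\reach(M_0)\geq\min\{1/\kappa(M_0),\rho/2\}=1/80$.
\end{proof}

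We turn to the averaging step. Let $\Gamma$ be the Gaussian density on $\R^m$ proportional to $e^{-4m\norm u^2}$. Each coordinate has variance $1/(8m)$, so $\Gamma$ gives mass at least $3/4$ to $\{\norm u^2\leq1/2\}$. Consequently,
\begin{equation}\label{eqn:kernel}
|\Psi^{(j)}(s)|\leq Cm^j\,\Gamma(u)\qquad\text{for }s\geq\norm u^2,\quad0\leq j\leq3.
\end{equation}
Put $\phi(u):=\ell^{-m}\Psi(\norm u^2/\ell^2)$. For a unit vector $v$ we have $\partial_v^2[\Psi(\norm u^2)]=4\ip uv^2\Psi''+2\Psi'$, so~\eqref{eqn:kernel} gives $\int|\partial_v^2\phi|\leq Cm/\ell^2$. The next lemma uses the one-dimensional case of the stability of convexity \cite{hu}.

\begin{lemm}\label{lem:hyers_ulam}
If a bounded Borel map $G$ from $B(0,\ell)\subset\R^m$ to $\R^d$ satisfies~\eqref{eqn:second_differences}, then $\norm{\int G\,\partial_v^2\phi}\leq\mu+Cm\sigma/\ell^2$ for every unit vector $v$.
\end{lemm}
\begin{proof}[Proof of Lemma~\ref{lem:hyers_ulam}]
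Fix a unit vector $e\in\R^d$ and a chord $t\mapsto u+tv$ of the ball. The function $q(t):=\ip{G(u+tv)}e+\mu t^2/2$ satisfies $\Delta_h^2q\geq-\sigma$. On a closed subinterval, let $S$ be the supremum of $q$ minus its affine interpolant at the endpoints. Every point of the subinterval is the midpoint of an endpoint and another point of it. Hence $S\leq S/2+\sigma/2$, that is, $S\leq\sigma$. The convex envelope $\bar q$ of $q$ therefore satisfies $q-\sigma\leq\bar q\leq q$.

Let $\psi(t):=\phi(u+tv)\geq0$. Since $\int\bar q\psi''\geq0$ and $\int t^2\psi''/2=\int\psi$,
$$\int\ip{G(u+tv)}e\,\psi''(t)\,dt\geq-\mu\int\psi-\sigma\int|\psi''|.$$
Integrate over all chords parallel to $v$, and then optimize over $e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:average}]
The map $F$ is smooth. Fix $p\in M_0$, translate so that $p=0$, and drop the index $p$. Let $x(t)$ be the unit-speed geodesic of $M_0$ with $x(0)=0$ and $x'(0)=v$. The volume element in the chart is $\omega(u)=1+\bigo(\ell^2)$ on $B(0,\ell)$. Set
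\begin{align*}
s&:=\norm{x(t)-X(u)}^2/\ell^2,&k(t,u)&:=\ell^{-m}\Psi(s)\,\omega(u),\\
s_0&:=\norm{tv-u}^2/\ell^2,&k_0(t,u)&:=\ell^{-m}\Psi(s_0)=\phi(u-tv).
\end{align*}
For small $t$, both kernels are supported in $B(0,\ell)$. Recall that $x''(0)\perp T_pM_0$ and $\norm{x''(0)}\leq\kappa_0$. At $t=0$ we therefore have
$$0\leq s-s_0=\bigo(\ell^2),\qquad\partial_ts=\partial_ts_0=\bigo(\ell^{-1}),\qquad\partial_t^2s_0=2\ell^{-2},\qquad\partial_t^2(s-s_0)=\bigo(1).$$
By the chain rule and~\eqref{eqn:kernel},
\begin{equation}\label{eqn:kernel_error}
\int|\partial_t^j(k-k_0)(0,u)|\,du=\bigo(\ell^{2-j}),\qquad j=0,1,2.
\end{equation}

Write $F(x(t))=\mathcal N(t)/\mathcal D(t)$, with $\mathcal N:=\int kG\,du$ and $\mathcal D:=\int k\,du$, and let $\mathcal N_0:=\int k_0G\,du$. We have $\int k_0\,du=1$ and $G(u)=u+\bigo(\ell^2)$. Together with~\eqref{eqn:kernel_error}, this gives at $t=0$
\begin{gather*}
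\mathcal D=1+\bigo(\ell^2),\qquad\mathcal D'=\bigo(\ell),\qquad\mathcal D''=\bigo(1),\qquad\mathcal N^{(j)}=\mathcal N_0^{(j)}+\bigo(\ell^{3-j}),\\
\mathcal N_0=\bigo(\ell^2),\qquad\mathcal N_0'=v+\bigo(\ell),\qquad\mathcal N_0''=\int G\,\partial_v^2\phi=\bigo(1).
\end{gather*}
The quotient rule now yields
\begin{equation}\label{eqn:jet}
F(p)=\int G\phi+\bigo(\ell^3),\quad(F\circ x)'(0)=v+\bigo(\ell),\quad(F\circ x)''(0)=\int G\,\partial_v^2\phi+\bigo(\ell).
\end{equation}
Since $\phi$ is even, $\int G\phi=G(0)+\frac12\int\Delta_h^2G(0)\phi(h)\,dh$, which proves (a).

The map $x\mapsto F(x)-x$ has size $\bigo(\ell^2)$ and derivative $\bigo(\ell)$. Use the first bound when $\norm{y-x}\geq\ell$, and integrate the second along a segment in the chart at $x$ otherwise. This gives
\begin{equation}\label{eqn:chords}
\norm{F(y)-F(x)-(y-x)}\leq\bigo(\ell)\norm{y-x},\qquad x,y\in M_0.
\end{equation}
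Thus $F$ is an embedding. The normal curvature of $M$ in the direction $(F\circ x)'(0)$ is at most $\norm{(F\circ x)''(0)}/\norm{(F\circ x)'(0)}^2$, so (b) follows from~\eqref{eqn:jet} and Lemma~\ref{lem:hyers_ulam}.

Finally, suppose that $F(x)$ and $F(y)$ are the ends of a bottleneck of $M$. Their chord is orthogonal to $dF_x(T_xM_0)$, so~\eqref{eqn:jet} and~\eqref{eqn:chords} give $\delta_{T_xM_0}(y-x)\geq\frac34\norm{y-x}$. By (R1), $\norm{y-x}\geq\frac32\reach(M_0)$, and hence $\norm{F(y)-F(x)}\geq\reach(M_0)$. Item~(c) follows from (R2).
\end{proof}

In the next proof we use the Kirszbraun--Valentine theorem \cite{kirszbraun,valentine}: a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same Lipschitz constant.

\begin{proof}[Proof of Proposition~\ref{prp:kirszbraun}]
Let $\Lambda_0:=10^5J^3$, $t_0:=1$ and $b_k:=2^{-k}/\Lambda_0$. For $0\leq k<J$, put
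$$\theta_k:=\max\{2^{-k},1/J\},\qquad h_k:=b_k/\sqrt{\theta_k},\qquad\Lambda_{k+1}:=(1+2\theta_k)\Lambda_k,\qquad t_{k+1}:=t_k-2h_k.$$
Since $\sum\theta_k\leq3$ and $h_k\leq2^{-k/2}/\Lambda_0$, we have $\Lambda_k\leq e^6\Lambda_0$ and $t_k\geq1/2$ for all $k\leq J$. We construct maps $U_k$ satisfying
\begin{equation}\label{eqn:invariant}
e_{U_k}(x,y)\leq\Lambda_k\sqrt{\norm{x-y}^2+b_k^2}\qquad\text{whenever }\norm{x-y}\leq t_k.
\end{equation}
For $k=0$ this holds because $\Lambda_0b_0=1$. Suppose that $U_k$ is given. We drop the index $k$ from the parameters and mark those of index $k+1$ with a prime.

Let $Y$ be a maximal $h$-separated subset of $X$. For $x\in X$ choose $x^*\in Y$ with $\norm{x-x^*}\leq h$. Since $b^2=\theta h^2$, Equation~\eqref{eqn:invariant} gives
\begin{equation}\label{eqn:net}
e_{U_k}(y,z)\leq\Lambda(1+\theta/2)\norm{y-z}\qquad\text{for }y,z\in Y,\ \norm{y-z}\leq t.
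\end{equation}
In particular, the restriction of $U_k$ to $Y$ satisfies~\eqref{eqn:invariant} with the primed parameters. By Zorn's lemma, it has a maximal extension $V:S\to\R^d$, $S\subseteq X$, with this property. Suppose that there is a point $x\in X\setminus S$. We extend $V$ to $x$, treating near and far points separately. Let
$$w:=20h/\theta\leq20J^{3/2}b\leq1/4.$$

\emph{Near points.} For $y\in S_x:=S\cap B(x,w)$, put $c_y:=V(y)-L_x(y-x)$. For $y,z\in S_x$,
$$\norm{c_y-c_z}\leq e_V(y,z)+\norm{y-z}\leq(\Lambda'+1)\sqrt{\norm{y-z}^2+b'^2}.$$
Represent $y\in S_x$ by the point $(y,b'\mathbf 1_y/\sqrt2)$ of the Hilbert space $\R^d\oplus\ell_2(S_x)$. For $y\neq z$, the square root above is the distance between their representatives. Extending $y\mapsto c_y$ to the point $(x,0)$, we obtain a vector $V(x)$ such that, for all $y\in S_x$,
$$e_V(x,y)=\norm{c_y-V(x)}\leq(\Lambda'+1)\sqrt{\norm{x-y}^2+b'^2/2}\leq(\Lambda'-1)\sqrt{\norm{x-y}^2+b'^2}.$$
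The last inequality is equivalent to $4\Lambda'\norm{x-y}^2\leq b'^2(\Lambda'^2/2-3\Lambda'+1/2)$. It holds because $\Lambda'\geq12$ and $16w^2\leq25600J^3b'^2\leq\Lambda'b'^2$. Since $e_V(y,x)\leq e_V(x,y)+\norm{x-y}$, the required bound holds for both $(x,y)$ and $(y,x)$.

\emph{Far points.} Let $y\in S$ with $w<\norm{x-y}\leq t'$, and let $(p,q)$ be $(x,y)$ or $(y,x)$. Since $x^*\in S_x$ and $y,y^*\in S$, both $e_V(p,p^*)$ and $e_V(q^*,q)$ are at most $\Lambda'\sqrt{h^2+b'^2}\leq6\Lambda h$. The points $p,p^*,q^*,q$ are within distance $t$ of each other. Adding the three increments along this chain, and using~\eqref{eqn:net} and $\Lambda\theta\geq2$, we get
\begin{align*}
e_V(p,q)&\leq e_V(p,p^*)+\big(e_V(p^*,q^*)+\norm{p^*-q^*}\big)+\big(e_V(q^*,q)+h\big)\\
&\leq\Lambda(1+\theta)\big(\norm{p-q}+2h\big)+13\Lambda h\\
&\leq\Lambda(1+\theta)\norm{p-q}+17\Lambda h\ \leq\ \Lambda'\norm{p-q}.
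\end{align*}

This contradicts maximality. Hence $S=X$, and we set $U_{k+1}:=V$. Since $U_{k+1}=U_k$ on $Y$,
$$\norm{U_{k+1}(x)-U_k(x)}\leq e_{U_{k+1}}(x^*,x)+e_{U_k}(x^*,x)\leq8\Lambda_kh_k\leq C2^{-k/2}.$$
Summing over $k$ gives $\norm{U_J-U_0}\leq C$.

To obtain a Borel map, let $x\mapsto\hat x$ be a Borel nearest-point map onto a finite $b_J$-net of $X$, and put $U(x):=U_J(\hat x)+L_{\hat x}(x-\hat x)$. By~\eqref{eqn:invariant}, $\norm{U-U_J}\leq2\Lambda_Jb_J$. Thus $e_U(x,y)\leq\Lambda_J(\norm{x-y}+5b_J)$ for $\norm{x-y}\leq1/2$. As $\Lambda_J\leq CJ^3$ and $\Lambda_Jb_J\leq C2^{-J}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:directions}]
Choose all signs independently and uniformly. A $k\times m$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem~4.4.5]{vershynin}. Apply this with $t^2=3k\log(eN/k)$ to each of the at most $(eN/k)^k$ sets of $k$ vectors, for $1\leq k\leq N$. The total probability of failure is at most $2\sum_{k\geq1}e^{-2k}<1$. So there is a choice of signs such that, for every unit $h$, the decreasing rearrangement $(t_k)$ of $(|\ip{v_j}h|)$ satisfies
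$$\sum_{i\leq k}t_i^2\leq C\left(1+\frac{k\log(eN/k)}m\right),\qquad\text{and hence}\qquad t_k^2\leq C\left(\frac1k+\frac{\log(eN/k)}m\right).$$
Let $k_0:=\min\{N,\lceil s^{-2}\rceil\}$. Since $k\log(eN/k)\leq C\sqrt{kN}$, the first inequality gives $s^2\sum_{k\leq k_0}t_k^2\leq C(s^2+s\sqrt N/m)$. Since $\sum_{k\leq N}\log^2(eN/k)\leq CN$, the second gives $\sum_{k>k_0}t_k^4\leq C(s^2+N/m^2)$. Adding the two bounds proves~\eqref{eqn:directions}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:torus}]
In this proof, asymptotic notation refers to an integer $n\to\infty$ with all other data fixed. Let $\lambda:=L/(n\sqrt m)$, $\epsilon:=\lambda^2\epsilon_1$, and
$$\Phi_0(x):=\big(ne^{ix_k/n}\big)_{k\leq m},\qquad\Phi(x):=\big(\Phi_0(x),\ \lambda^2f(x/\lambda)\big),\qquad A:=\Phi(\R^m).$$
The map $\Phi$ has period $2\pi n$ in each coordinate, so $A$ is a torus.
\smallskip

\emph{The midpoint bound.} Write a pair in $A$ as $\Phi(x\pm h)$ with all $|h_k|\leq\pi n/2$. Then $(\alpha/2)^2\geq\sum_kn^2\sin^2(h_k/n)$. If $\alpha\geq2$, then~\eqref{eqn:circle} holds with $R=1$. Otherwise $\norm h\leq\pi/2$, and so $\alpha/2\geq(1-o(1))\norm h$. By (i), for large $n$,
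$$\xi\leq\tfrac12\norm{\Delta_h^2\Phi(x)}\leq\tfrac12(\theta+1/n)\norm h^2+\epsilon/2\leq\alpha^2/8+\epsilon.$$
Thus $g_\alpha(\xi-\epsilon)\geq1$ whenever $\xi\geq\epsilon$.
\smallskip

\emph{Flatness.} At $p=\Phi(x)$ use the tangent space of $A$, and let $r:=\sqrt\epsilon$. By (ii) and continuity,
$$\norm{\Phi(x+h)-p-D\Phi(x)h}\leq\big(\tfrac34+o(1)\big)\epsilon\qquad\text{for }\norm h\leq(1+o(1))r.$$
Every point of $A\cap B(p,r)$ equals $\Phi(x+h)$ for such an $h$, and its projection to the tangent flat stays in $B(p,r)$. Conversely, let $\norm{D\Phi(x)h}\leq r$. Then $\norm h\leq r$, and $\Phi(x+h)\in B(p,r)$ because the curve $t\mapsto\Phi(x+th)$ has constant speed. Hence Assumption~\ref{ass:main} holds for large $n$.
\smallskip

\emph{The distance to manifolds.} Suppose that for infinitely many $n$ there is an $m$-manifold $M_n$ with $\kappa(M_n)\leq K$ and $d_H(A,M_n)\leq D\epsilon$. Move the origin to $(\Phi_0(0),0)$, and let $H$ be the image of $(D\Phi_0(0),0)$, identified isometrically with $\R^m$. The points of $A$ at distance $O(\lambda)$ from the origin are within $O(\lambda^2)$ of $H$.

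Choose $p\in M_n$ within $D\epsilon$ of $\Phi(0)$. A geodesic of $M_n$ of length $\lambda$ with initial point $p$ and direction $v$ ends at $p+\lambda v+O(\lambda^2)$, which must be within $O(\lambda^2)$ of $H$. So $T_pM_n$ makes an angle $O(\lambda)$ with $H$. Since $M_n$ is complete and $\kappa(M_n)\leq K$, a neighbourhood of $p$ in $M_n$ is the graph of a map $G_n:H\cap B(0,\sqrt\lambda)\to H^\perp$ with $\norm{DG_n}=o(1)$, and therefore $\norm{D^2G_n}\leq K+o(1)$.

Let $\varphi_n(x)$ be the $\C^N$-component of $\lambda^{-2}G_n(\lambda x)$. For bounded $x$, the point of the graph above $\lambda x$ is within $D\epsilon$ of a point $\Phi(\lambda x')$, and comparing $H$-components gives $x'=x+O(\lambda)$. Hence $\norm{\varphi_n-f}\leq D\epsilon_1+o(1)$ locally uniformly. By the Arzel\`a--Ascoli theorem, a subsequence converges to a continuous map $\varphi:\R^m\to\C^N$ with
$$\norm{\varphi-f}\leq D\epsilon_1\qquad\text{and}\qquad\norm{\Delta_h^2\varphi}\leq K\norm h^2.$$

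The map $\varphi$ is bounded. Along a suitable sequence of cubes whose sides tend to infinity, the averages of $(\varphi_j(x)e^{-iL\ip{v_j}x})_{j\leq N}$ converge to some $z\in\C^N$, and $\norm{z-a}\leq D\epsilon_1$. The same averages with $\Delta_h^2\varphi$ in place of $\varphi$ converge to $\big(z_j(2\cos(L\ip{v_j}h)-2)\big)_{j\leq N}$, so this vector has norm at most $K\norm h^2$. Replacing $h$ by $th$ and letting $t\to0$ gives
$$L^4\sum_j|z_j|^2\ip{v_j}h^4\leq K^2\norm h^4.$$
The vector $b:=(|z_j|)_{j\leq N}$ satisfies $\norm{a-b}\leq\norm{a-z}\leq D\epsilon_1$, which contradicts (iii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abl} E. Aamari, C. Berenfeld and C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51, 2023.

\bibitem{akcmrw} E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman. Estimating the reach of a manifold. \emph{Electron. J. Stat.} 13, 2019.

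\bibitem{als} D. Attali, A. Lieutier and D. Salinas. Vietoris--Rips complexes also provide topologically correct reconstructions of sampled shapes. \emph{Comput. Geom.} 46, 2013.

\bibitem{bl} Y. Benyamini and J. Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}, Vol.~1. American Mathematical Society, 2000.

\bibitem{bhhs} C. Berenfeld, J. Harvey, M. Hoffmann and K. Shankar. Estimating the reach of a manifold via its convexity defect function. \emph{Discrete Comput. Geom.} 67, 2022.

\bibitem{blw} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.

\bibitem{cotsakis} R. Cotsakis. Computable bounds for the reach and $r$-convexity of subsets of $\R^d$. arXiv:2212.01013.

\bibitem{dlw} H. Dal Poz Kou\v{r}imsk\'a, A. Lieutier and M. Wintraecken. A free lunch: manifolds of positive reach can be smoothed without decreasing the reach. \emph{SoCG 2026}; arXiv:2412.04899.

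\bibitem{federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.

\bibitem{fikln} C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: the geometric Whitney problem. \emph{Found. Comput. Math.} 20, 2020.

\bibitem{filn} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.

\bibitem{filn2} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

\bibitem{fmn} C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} 29, 2016.

\bibitem{flm} T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 1977.

\bibitem{hu} D. H. Hyers and S. M. Ulam. Approximately convex functions. \emph{Proc. Amer. Math. Soc.} 3, 1952.

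\bibitem{kirszbraun} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.} 22, 1934.

\bibitem{liyao} R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.

\bibitem{nsw} P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 2008.

\bibitem{valentine} F. A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.} 67, 1945.

\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
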